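# THE PRICE OF SEPARABILITY IN SMOOTHING TECHNIQUES FOR LINEARLY CONSTRAINED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex problems with finitely or infinitely many blocks of variables, each ranging over a compact convex subset of $R^m$, coupled by $n\ge m$ linear constraints. The efficiency of a dual smoothing method is governed by the product of the smoothing error and the Euclidean Lipschitz constant of the smoothed gradient. Among prox-functions that work for every convex objective, the augmented Lagrangian term minimizes this product, but it prevents the blocks from being solved independently. We determine, up to absolute constants, the worst-case factor lost by requiring a separable prox-function. It is
$$\min\Big\{\sqrt{m\ln(en/m)},\ \frac{m}{\ln(em)}\Big\}.$$
For separable quadratic prox-functions it is $m/\ln(em)$. The upper bounds hold for any number of blocks. When $n\ge65m^5$, the first lower bound extends to all uniform approximations of one fixed dual function that keep its separable form. We derive iteration bounds for the double smoothing technique and apply the results to linear optimal control.

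**Key words.** convex optimization, smoothing technique, dual decomposition, prox-function, Grothendieck inequality, optimal control

**AMS subject classifications.** 90C06, 90C25, 49M27, 46B09

## 1. Introduction.

Dual methods are attractive when removing a few constraints splits a large problem into small independent pieces. Consider the problem
$$P^*=\min\Big\{J(u):\ u(t)\in S(t)\subset R^m,\quad \mathcal Au:=\int_\Omega A(t)u(t)\,dt\in T\subset R^n\Big\},\tag{1.1}$$
where $t$ is either the index of a block or a moment in time. Let $S$ be the set defined by the pointwise constraints. The dual objective is $\theta=\sigma_T+\phi_0$, where $\sigma_T$ is the support function of $T$ and
$$\phi_\mu(z)=\max_{u\in S}\{-J(u)-\langle\mathcal Au,z\rangle-\mu d(u)\}.\tag{1.2}$$
The smoothing technique [11] replaces $\phi_0$ by $\phi_\mu$ with $\mu>0$. Scale the prox-function $d$ so that $\nabla\phi_\mu$ has Lipschitz constant $1/\mu$. The smoothing error is then at most $\mu D$, where $D$ is the range of $d$ on $S$. It contributes a term proportional to $\sqrt D/\epsilon$ to the iteration bound for accuracy $\epsilon$.

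The double smoothing technique of Devolder, Glineur, and Nesterov [3] uses $d(u)=\frac12\|\mathcal A\|^2\|u\|^2$. This function is separable, so that (1.2) can be solved pointwise whenever $J$ is separable. The augmented Lagrangian uses $d(u)=\frac12\|\mathcal Au-c\|^2$ instead. It achieves the smallest possible value $D=r^2/2$, where $r$ is the radius of the set $\mathcal AS$, but it couples all the blocks.

*Example* 1. Take the system $\dot x=-x+u$, $x(0)=0$, $|u|\le1$, with a constraint on $x(\mathcal T)$. Here $r\le1$, while the prox-function of [3] has $D=\frac{\mathcal T}4(1-e^{-2\mathcal T})$. Separability is not responsible for this loss. By the Cauchy–Schwarz inequality, $\frac12\int_0^{\mathcal T}e^{t-\mathcal T}u(t)^2dt$ is also a valid prox-function, and its range is below $\frac12$.

This leads to our question: *how much must be lost by the best separable prox-function?* For scalar blocks, the little Grothendieck theorem [15], known in optimization as Nesterov's $\pi/2$ theorem [9], limits the loss to a factor $\pi/2$. We give the sharp order for all $m\le n$. The loss grows polynomially with $m$. It also grows with the number of constraints, until it saturates at $m/\ln(em)$. Before saturation, quadratic prox-functions are not optimal, and the optimal order is attained by Gaussian averaging with a covariance adapted to the problem.

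Section 2 defines the problem class and states the main theorem. Section 3 settles the quadratic case. In section 4 we construct the Gaussian prox-functions, and in section 5 we prove the general lower bounds. Sections 6 and 7 give the consequences for double smoothing and for optimal control. Earlier work is discussed in the last section.

## 2. Problem formulation and prox-functions.

Let $1\le m\le n$, let $(\Omega,dt)$ be a space of finite measure, and let $U=L^2(\Omega,R^m)$. Norms without a subscript are Euclidean. The matrices $A(t)\in R^{n\times m}$ are square integrable. The sets $S(t)$ are nonempty, compact, convex, and uniformly bounded, and their support functions $\sigma_t$ are measurable in $t$. We call these data an $(m,n)$-*structure*.

The compact convex set $K=\mathcal AS$ has support function $\sigma_K(z)=\int\sigma_t(A(t)^Tz)dt$. Let $c$ and $r$ be the center and radius of the smallest ball containing $K$. We assume $r>0$. The seminorms $h_t(z)=\frac12[\sigma_t(A(t)^Tz)+\sigma_t(-A(t)^Tz)]$ satisfy
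$$\int h_t(z)\,dt\le r\|z\|\qquad\forall z\in R^n.\tag{2.1}$$

A *prox-function* is a bounded closed convex function $d:S\to R$ such that
$$\alpha d(u)+(1-\alpha)d(v)-d(\alpha u+(1-\alpha)v)\ge\tfrac12\alpha(1-\alpha)\|\mathcal A(u-v)\|^2\tag{2.2}$$
for all $u,v\in S$ and $\alpha\in[0,1]$. Its *size* is $D(d)=\sup_Sd-\inf_Sd$. It is *separable* if $d(u)=\int d_t(u(t))dt$ with convex functions $d_t$, and *separable quadratic* if each $d_t$ is also a polynomial of degree at most two. We denote by $D_{\rm sep}$ and $D_{\rm quad}$ the infima of the size over these two classes.

After scaling, (2.2) covers strong convexity in any norm for which $\mathcal A$ is bounded. It is also all that smoothing requires. Indeed, let $J$ be closed, convex, and finite on $S$, and let $u,u'$ solve (1.2) at $z,z'$. Adding the two optimality inequalities gives
$$\mu\|\mathcal A(u-u')\|^2\le\langle\mathcal A(u'-u),z-z'\rangle.$$
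Hence $\nabla\phi_\mu(z)=-\mathcal Au$ is well defined and $1/\mu$-Lipschitz. If $\inf d=0$, then $\phi_\mu\le\phi_0\le\phi_\mu+\mu D(d)$.

Without separability, the optimal size is known (compare [16]).

LEMMA 2.1. *The smallest size of a prox-function is $r^2/2$.*

*Proof.* The function $d_0(u)=\frac12\|\mathcal Au-c\|^2$ has size at most $r^2/2$. Conversely, $c$ is a convex combination $\sum\alpha_j\mathcal Au_j$ of points of $K$ at distance $r$ from $c$. For any prox-function $d$, the difference $d-d_0$ is convex, so $\sum\alpha_jd(u_j)-d(\sum\alpha_ju_j)\ge r^2/2$. ∎

We therefore define the *price of separability* and its quadratic version by
$$\Pi(m,n)=\sup\frac{D_{\rm sep}}{r^2/2},\qquad\Pi_{\rm quad}(m,n)=\sup\frac{D_{\rm quad}}{r^2/2},$$
where the suprema run over all $(m,n)$-structures. Both are nondecreasing in $m$ and $n$, since we can append zero rows and variables fixed at zero. Put
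$$\Lambda(m,n)=\min\Big\{\sqrt{m\ln(en/m)},\ \frac m{\ln(em)}\Big\}.$$

THEOREM 2.2. *There are absolute constants $c_1,c_2>0$ such that, for all $1\le m\le n$,*
$$c_1\Lambda(m,n)\le\Pi(m,n)\le c_2\Lambda(m,n),\tag{2.3}$$
$$\frac{c_1m}{\ln(em)}\le\Pi_{\rm quad}(m,n)\le\frac{c_2m}{\ln(em)}.\tag{2.4}$$

The proof occupies sections 3–5. We will use the duality between smoothness and strong convexity in the following directional form, where $\psi^*$ is the Fenchel conjugate.

LEMMA 2.3. *Let $X$ be a compact convex set in a Euclidean space, and let $\psi$ be any function with $a\le\psi-\sigma_X\le b$. Then $-b\le\psi^*\le-a$ on $X$. Suppose also that, for some vector $x$ and some $\beta\ge0$, the function $s\mapsto\psi(p+sx)-\beta s^2/2$ is concave for every $p$. Then, for $u,v\in X$ and $\alpha\in[0,1]$,*
$$\alpha\psi^*(u)+(1-\alpha)\psi^*(v)-\psi^*(\alpha u+(1-\alpha)v)\ge\alpha(1-\alpha)\big(\langle x,u-v\rangle-\beta/2\big).$$

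*Proof.* The first claim holds because $\sigma_X^*=0$ on $X$. For any $p$, put $p_1=p+(1-\alpha)x$ and $p_2=p-\alpha x$. Concavity gives
$$\alpha\psi(p_1)+(1-\alpha)\psi(p_2)\le\psi(p)+\alpha(1-\alpha)\beta/2.$$
Combine this with $\psi^*(u)\ge\langle p_1,u\rangle-\psi(p_1)$ and $\psi^*(v)\ge\langle p_2,v\rangle-\psi(p_2)$, and take the supremum over $p$. ∎

## 3. Quadratic prox-functions.

**3.1. Upper bound.** We first majorize a single block by a quadratic form. We use Sudakov's inequality [7, Chapter 3]: if $s_1,\dots,s_N$ are at mutual distances at least $\delta$ and $\xi$ is a standard Gaussian vector, then $\delta\sqrt{\ln N}\le c_0E\max_j\langle s_j,\xi\rangle$, where $c_0$ is an absolute constant. Put
$$\gamma=\pi\sqrt{em}+\frac{4c_0^2m}{\ln(em)}=O\Big(\frac m{\ln(em)}\Big).$$

LEMMA 3.1. *Let $h$ be a seminorm on $R^n$ whose kernel has codimension at most $m$, and let $\xi\sim N(0,C)$ with $C\succ0$. There is a matrix $P\succeq0$ such that $h(z)^2\le\langle Pz,z\rangle$ for all $z$ and $\operatorname{tr}CP\le\gamma\,(Eh(\xi))^2$.*

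*Proof.* After a change of variables, $C=I$. We may assume $w=Eh(\xi)>0$. The seminorm $h$ is the support function of a symmetric set $Z$ lying in a subspace of dimension at most $m$. Let $P_0$ be the orthogonal projector onto this subspace. Each $s\in Z$ satisfies $E|\langle s,\xi\rangle|\le w$, that is, $\|s\|^2\le\pi w^2/2$.

Take $\delta^2=2c_0^2w^2/\ln(em)$ and a maximal $\delta$-separated set $s_1,\dots,s_N$ in $Z$. Sudakov's inequality gives $N\le\sqrt{em}$. Maximality gives $h(z)\le\max_j|\langle s_j,z\rangle|+\delta\|P_0z\|$. Thus $P=2\sum_js_js_j^T+2\delta^2P_0$ has both properties. ∎

THEOREM 3.2. *Every $(m,n)$-structure has a separable quadratic prox-function of size at most $162\gamma r^2$.*

*Proof.* Consider the integrable families $\omega_t>0$, $Q_t\succ0$ that satisfy $h_t(z)^2/\omega_t\le\langle Q_tz,z\rangle$ for all $z$. The corresponding matrices $M=\int(\omega_tI+Q_t)dt$ form a convex set $\mathcal M$.

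Fix $C\succ0$ of trace one, let $\xi\sim N(0,C)$, and put $w_t=Eh_t(\xi)+r/\int_\Omega dt$. By (2.1), $\int w_tdt\le2r$. Lemma 3.1 provides a rational matrix $P_t\succ0$ that majorizes $h_t^2$ and has $\operatorname{tr}CP_t\le\gamma w_t^2$. Taking the first such matrix in a fixed enumeration makes $P_t$ measurable. The choice $\omega_t=\sqrt\gamma\,w_t$, $Q_t=P_t/\omega_t$ is integrable and gives $\operatorname{tr}CM\le4\sqrt\gamma\,r$.

If $C$ is only semidefinite, we apply this to $\frac12(C+I/n)$ and obtain $\operatorname{tr}CM\le8\sqrt\gamma\,r$. The semidefinite matrices of trace one form a compact convex set. By the minimax theorem, some $M\in\mathcal M$ therefore has $\lambda_{\max}(M)\le\tau:=9\sqrt\gamma\,r$. For the corresponding family, $\int\omega_tdt\le\tau$ and $\int Q_tdt\preceq\tau I$.

Fix $u_0\in S$ and define
$$d(u)=\frac\tau2\int\langle Q_t^{-1}x_t,x_t\rangle dt,\qquad x_t=A(t)(u(t)-u_0(t)).$$
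Since $\langle x_t,z\rangle\le2h_t(z)$ for all $z$, the integrand is at most $4\omega_t$. So $0\le d\le2\tau^2$, and $d$ is closed by Fatou's lemma. Finally, the Cauchy–Schwarz inequality gives
$$\Big\|\int y_tdt\Big\|^2\le\tau\int\langle Q_t^{-1}y_t,y_t\rangle dt.$$
For $y_t=A(t)(u(t)-v(t))$, this is (2.2). ∎

**3.2. A matching example.** Let $n=m$ be a power of two, and let $W$ be an orthogonal matrix with entries $\pm m^{-1/2}$. Take $\Omega=\{-1,1\}^m$ with the uniform probability, $A(t)=\operatorname{diag}(t)W$, and $S(t)$ equal to the unit $\ell_1$-ball. The usual bound for the maximum of $2m$ subgaussian variables gives
$$\sigma_K(z)=E\|W^T\operatorname{diag}(t)z\|_\infty\le\sqrt{2\ln(2m)/m}\,\|z\|.$$
Hence $r^2\le2\ln(2m)/m$.

Consider a separable quadratic prox-function with Hessians $G_t$. Condition (2.2) says that $E\langle G_tx_t,x_t\rangle\ge\|EA(t)x_t\|^2$ for all families $x_t$. In particular, $G_t\succ0$. Put $Q=EA(t)G_t^{-1}A(t)^T$. The choice $x_t=G_t^{-1}A(t)^Tz$ gives $Q\succeq Q^2$, so $E\operatorname{tr}G_t^{-1}=\operatorname{tr}Q\le m$. Since $\operatorname{tr}G_t+\operatorname{tr}G_t^{-1}\ge2m$, we get $E\operatorname{tr}G_t\ge m$.

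Comparing $d_t(\pm e_j)$ with $d_t(0)$ shows that the range of $d_t$ is at least $\frac12\max_j(G_t)_{jj}\ge\operatorname{tr}G_t/(2m)$. Thus $D_{\rm quad}\ge\frac12$ and $\Pi_{\rm quad}(m,m)\ge m/(2\ln(2m))$. With monotonicity and Theorem 3.2, this proves (2.4).

## 4. Gaussian prox-functions.

**4.1. Construction.** Let $C\succ0$ have trace one, let $\xi\sim N(0,C)$, and define
$$\psi_t(p)=E\,\sigma_t(p+A(t)^T\xi),\qquad p\in R^m.$$
Let the columns of $V_t$ be an orthonormal basis of the range of $A(t)$. We set
$$Y_t(z,C)=\langle(V_t^TCV_t)^{-1}V_t^Tz,V_t^Tz\rangle^{1/2},\qquad H(z,C)=\int h_t(z)Y_t(z,C)\,dt,$$
with $Y_t=0$ if $A(t)=0$. Equivalently, $Y_t(z,C)$ is the length of the projection of $C^{-1/2}z$ onto the range of $C^{1/2}A(t)$.

LEMMA 4.1. *If $H(z,C)\le L\|z\|^2$ for all $z$, then $d(u)=L\int\psi_t^*(u(t))dt$ is a separable prox-function of size at most $Lr$.*

*Proof.* By Jensen's inequality, subadditivity, and the symmetry of $\xi$, we have $0\le\psi_t-\sigma_t\le Eh_t(\xi)$. Lemma 2.3 and (2.1) give $-Lr\le d\le0$. The integrand is measurable because the conjugate is a supremum over rational $p$, and $d$ is closed by Fatou's lemma.

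Fix $t$ and $z$ with $x=A(t)^Tz\ne0$. Let $y$ be the projection described above, so that $A(t)^TC^{1/2}y=x$. Split the standard Gaussian vector $C^{-1/2}\xi$ into its components along $y$ and orthogonal to $y$. This gives
$$\psi_t(p+sx)=E\,\sigma_t(p'+(s+\zeta)x),$$
where $\zeta\sim N(0,\|y\|^{-2})$ is independent of the random point $p'$. For fixed $p'$, the convex function $s\mapsto\sigma_t(p'+sx)$ has slopes in an interval of length $2h_t(z)$. The density of $\zeta$ is at most $\|y\|/\sqrt{2\pi}$. So the second derivative of their convolution is at most $h_t(z)Y_t(z,C)$.

Lemma 2.3 thus applies with $\beta=h_t(z)Y_t(z,C)$, and it applies trivially when $x=0$. Integrating over $t$, we find that the left-hand side of (2.2) is at least
$$L\alpha(1-\alpha)\big[\langle z,\mathcal A(u-v)\rangle-\tfrac12H(z,C)\big].$$
The choice $z=\mathcal A(u-v)/L$ proves (2.2). ∎

**4.2. Choosing the covariance.** The isotropic choice $C=I/n$ allows $L=r\sqrt n$. We will reach
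$$L_*=17\,r\sqrt{m\ln(en/m)}.$$
Since each block sees only $m$ directions, we can hope to make $Y_t^2$ of order $m$ on average. The difficulty is that (2.1) controls only the first power of $h_t$, so the Cauchy–Schwarz inequality cannot be applied to $H$ directly. The next lemma deals with this.

LEMMA 4.2. *Let $z$ be a random unit vector on a finite probability space. Let $Y_t\ge0$ be random variables on the same space, measurable in $t$, with $Y_t^2\le2n$ and $EY_t^2\le12m$. Then $E\int h_t(z)Y_t\,dt\le L_*$.*

*Proof.* Let $N=\lceil n/m\rceil$, take independent copies $z^1,\dots,z^N$ of $z$, and put
$$\lambda_t=2E\max_{i\le N}\frac{h_t(z^i)}{\sqrt i}.$$
For a seminorm $h$ and independent random signs $\varepsilon_i$, Jensen's inequality gives $\max_ih(x_i)\le E_\varepsilon h(\sum_i\varepsilon_ix_i)$. Hence, by (2.1),
$$\int\lambda_t\,dt\le2r\,E\Big\|\sum_{i\le N}\frac{\varepsilon_iz^i}{\sqrt i}\Big\|\le2r\sqrt{1+\ln N}.\tag{4.1}$$

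Fix $t$. If $\lambda_t=0$, then $h_t(z)=0$ almost surely. Otherwise write $\lambda=\lambda_t$, $Z=h_t(z)$, $Z_i=h_t(z^i)$, and $a=\lambda\sqrt N$. By Markov's inequality,
$$\Pr(Z_i\le\lambda\sqrt i\ \text{ for all }i\le N)\ge\tfrac12.\tag{4.2}$$
By independence, this implies $\sum_{i\le N}\Pr(Z^2>i\lambda^2)\le\ln2$. Integrating the tail gives $E\min\{Z,a\}^2\le2\lambda^2$.

To bound the part of $Z$ above $a$, observe that
$$\sum_i(Z_i-a)_+\,\mathbf 1\{Z_j\le a\ \text{for all }j\ne i\}\le\max_iZ_i\le\sqrt N\max_i\frac{Z_i}{\sqrt i}.$$
Take expectations and use (4.2) and independence. This gives $\frac N2E(Z-a)_+\le\frac12\lambda\sqrt N$. Therefore
$$EZY_t\le\sqrt2\,\lambda\sqrt{12m}+\sqrt{2n}\,\frac\lambda{\sqrt N}\le(\sqrt{24}+\sqrt2)\,\lambda\sqrt m.$$
We conclude by (4.1) and $1+\ln N\le(1+\ln2)\ln(en/m)$. ∎

The covariance is obtained by adding noise in the directions where $H$ is too large.

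**Algorithm.** Choose $C_0=I/n$ and $\eta=1/(2n)$.

*Iteration* ($k\ge0$): If no unit vector $z$ satisfies $H(z,C_k)>L_*$, stop. Otherwise take such a vector $z_k$ and set
$$C_{k+1}=(1-\eta)C_k+\tfrac\eta2\big(z_kz_k^T+I/n\big).\tag{4.3}$$

THEOREM 4.3. *The algorithm makes fewer than $k_*=\lceil2n\ln(en/m)\rceil$ updates. Consequently, every $(m,n)$-structure has a separable prox-function of size at most $17r^2\sqrt{m\ln(en/m)}$.*

*Proof.* Suppose that $k_*$ updates are made. By induction, $\operatorname{tr}C_k=1$ and $C_k\succeq I/(2n)$. Hence $Y_{t,k}=Y_t(z_k,C_k)$ satisfies $Y_{t,k}^2\le2n$.

Fix $t$ with $m'=\operatorname{rank}A(t)\ge1$, and put $\delta_k=\ln\det V_t^TC_kV_t$. Since $C_{k+1}\succeq(1-\eta)(C_k+\frac\eta2z_kz_k^T)$, we have
$$\delta_{k+1}-\delta_k\ge m'\ln(1-\eta)+\ln\big(1+\tfrac\eta2Y_{t,k}^2\big)\ge-2m\eta+\tfrac\eta4Y_{t,k}^2.$$
On the other hand, $\operatorname{tr}V_t^TC_kV_t\le1$ implies $\delta_k-\delta_0\le m'\ln(n/m')\le m\ln(en/m)$. Summation gives
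$$\frac1{k_*}\sum_{k<k_*}Y_{t,k}^2\le8m+\frac{4m\ln(en/m)}{\eta k_*}\le12m.$$
Apply Lemma 4.2 with $k$ uniformly distributed in $\{0,\dots,k_*-1\}$. It shows that the average of the numbers $H(z_k,C_k)$ is at most $L_*$, a contradiction. The second claim follows from Lemma 4.1. ∎

Theorems 3.2 and 4.3 prove the upper bound in (2.3).

*Remark* 1. We do not claim that the stopping test can be performed efficiently. However, if a pair $u,v$ violates (2.2) for the function built from $C_k$ and $L_*$, the proof of Lemma 4.1 shows that the direction of $\mathcal A(u-v)$ is a valid $z_k$. The covariance can thus be corrected whenever a violation is observed. Fewer than $k_*$ corrections occur in total, over all objectives, target sets, and accuracies.

## 5. Lower bounds.

In this section $\Omega$ is a finite set with positive weights. Divide the $m$ coordinates into $g=m/k$ groups of size $k$. Every set $S(t)$ will be the convex hull $X$ of the $g$ cubes $[-1,1]^k$ supported on these groups. Its support function is
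$$\nu(y)=\max_{\text{groups }B}\ \sum_{j\in B}|y_j|.$$

**5.1. Bounding the size from below.** The cubes force a separable prox-function to accumulate curvature along $k$ successive directions.

LEMMA 5.1. *Assume that $S(t)=X$ and that each row of each $A(t)$ has at most one nonzero entry. Then*
$$D_{\rm sep}\ge\frac{k\,\Gamma^2}{2mn},\qquad\text{where }\ \Gamma=\int\sum_{j=1}^m\|A(t)e_j\|\,dt.$$

*Proof.* Let $d$ be a separable prox-function. Replace $d_t(x)$ by $(1-\delta)^{-2}E\,d_t((1-\delta)x+\delta v)$, where $v$ has a smooth density with compact support in the interior of $X$. This preserves (2.2) and multiplies the size by at most $(1-\delta)^{-2}$. Since $\delta>0$ is arbitrarily small, we may assume that each $d_t$ is smooth near $X$. Then
$$\int\langle\nabla^2d_t(u(t))x(t),x(t)\rangle dt\ge\|\mathcal Ax\|^2\qquad\forall u\in S,\ x\in U.$$

Put $\gamma_{tj}=\min_X\partial_j^2d_t$, and fix a row $i$. Consider the blocks $t$ in which this row has a nonzero entry, say in column $j(t)$. In each of them choose $u(t)$ to attain $\gamma_{tj(t)}$, and put $x(t)=\beta_te_{j(t)}$. Put $x(t)=0$ in the other blocks. We obtain
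$$\int\gamma_{tj(t)}\beta_t^2\,dt\ge\Big(\int A_{ij(t)}(t)\beta_t\,dt\Big)^2\qquad\text{for all }\beta.$$
Thus $\gamma_{tj(t)}>0$, and the choice $\beta_t=A_{ij(t)}(t)/\gamma_{tj(t)}$ gives $\int\sum_jA_{ij}(t)^2/\gamma_{tj}\,dt\le1$, with $0/0=0$. Sum over $i$ and apply the Cauchy–Schwarz inequality:
$$\int\sum_j\frac{\|A(t)e_j\|^2}{\gamma_{tj}}dt\le n,\qquad\text{hence}\qquad\int\sum_j\gamma_{tj}\,dt\ge\frac{\Gamma^2}n.$$

Now fix $t$ and a group $B$. Starting at the origin, add $\pm e_j$ for each $j\in B$ in turn, choosing the sign that gives the larger value of $d_t$. The path stays in $X$, and step $j$ gains at least $\gamma_{tj}/2$. Averaging over $B$ shows that the range of $d_t$ is at least $\frac k{2m}\sum_j\gamma_{tj}$. The size of $d$ is the integral of these ranges. ∎

**5.2. An example with several scales.** Take positive integers $k,\ell$ and let
$$m=\ell k^2,\qquad n=4^{\ell-1}m,\qquad\text{with }k\ge\ln m.\tag{5.1}$$
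For $a=0,\dots,\ell-1$, let $M_a$ be a random $n\times m$ matrix with independent rows. Each row is zero with probability $1-4^{-a}$, and otherwise it is uniform on $\{\pm e_1^T,\dots,\pm e_m^T\}$. The blocks are the pairs $t=(a,M)$, where $M$ is a possible value of $M_a$. Such a block has weight $\Pr(M_a=M)$, matrix $A(t)=2^aM$, and set $S(t)=X$.

The $\ell$ scales contribute additively to $\Gamma$. They respond to vectors $z$ of different sparsities, however, and so the radius grows only like $\sqrt\ell$.

LEMMA 5.2. *For this structure, $\Gamma\ge\ell\sqrt{mn/2}$ and $\sigma_K(z)\le32\sqrt\ell\,\|z\|$.*

*Proof.* The variable $Z=\|M_ae_j\|^2$ is binomial with mean $\lambda=4^{-a}n/m\ge1$, so $EZ^2\le2\lambda^2$. Hölder's inequality gives $E\sqrt Z\ge\lambda^{3/2}(EZ^2)^{-1/2}\ge\sqrt{\lambda/2}$. Multiplying by $2^a$ and summing over $a$ and $j$ proves the first claim.

For the second, we have $\sigma_K(z)=\sum_a2^aE\nu(M_a^Tz)$. By symmetry we may assume $\|z\|=1$ and $z_1\ge z_2\ge\dots\ge0$, so that $z_i\le i^{-1/2}$. Put $x_b=2^bz_{4^b}$ for integers $b$ with $1\le4^b\le n$, and $x_b=0$ for all other integers. For $b\ge1$, compare $z_{4^b}$ with the entries $z_i$ for $4^{b-1}<i\le4^b$. This shows that
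$$x_b\le1,\qquad\sum_bx_b^2\le\tfrac43.\tag{5.2}$$
Fix $a$ and split $z$ at the index $4^am$.

*Small entries.* Let $z'$ consist of the entries with $i>4^am$, and put $s=2^a\sqrt m$. The set $X$ has $g2^k\le e^{2k}$ vertices. For each vertex $v$, the variable $s\langle v,M_a^Tz'\rangle$ is a sum of independent symmetric terms bounded by one. Its variance is at most $s^24^{-a}k/m=k$. Since $e^y\le1+y+y^2$ on $[-1,1]$, its exponential has mean at most $e^k$. Summing over the vertices and using Jensen's inequality gives $sE\nu(M_a^Tz')\le3k$, that is,
$$2^aE\nu(M_a^Tz')\le3k/\sqrt m.\tag{5.3}$$

*Large entries.* Divide the remaining entries into vectors $z^{(b)}$ supported on $4^b\le i<4^{b+1}$. Only indices $b$ with $2^{b-a}\le\sqrt m$ occur. Fix $b$, and let $N_B$ count the rows in this range whose nonzero entry lies in the group $B$. Then $\nu(M_a^Tz^{(b)})\le2^{-b}x_b\max_BN_B$.

Each $N_B$ is binomial with mean at most $\lambda/g$, where now $\lambda=3\cdot4^{b-a}$. Hence $Ee^{N_B}\le e^{2\lambda/g}$, and
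$$Ee^{\max_BN_B}\le1+g(e^{2\lambda/g}-1)\le(1+2\lambda)e^{2\lambda/g}.$$
Put $\omega_q=2^{-q}\ln(1+6\cdot4^q)$ for integer $q$. Jensen's inequality gives
$$2^aE\nu(M_a^Tz^{(b)})\le x_b\,\omega_{b-a}+6\cdot2^{b-a}k/m.\tag{5.4}$$
The last terms sum over $b$ to at most $12k/\sqrt m$.

We have $\omega_q\le6\cdot2^q$ for $q<0$ and $\omega_q\le2^{-q}(2+2q)$ for $q\ge0$, so $\sum_q\omega_q\le14$. Summing (5.3) and (5.4) over $a$ and $b$, and using (5.1) and (5.2), we obtain
$$\sigma_K(z)\le\sum_q\omega_q\sum_{a=0}^{\ell-1}x_{a+q}+\frac{15\ell k}{\sqrt m}\le14\sqrt{\frac{4\ell}3}+15\sqrt\ell\le32\sqrt\ell.\qquad∎$$

*Proof of the lower bound in* (2.3). By Lemmas 5.1 and 5.2, the structure above has $D_{\rm sep}\ge k\ell^2/4$ and $r^2\le1024\ell$. Its price is therefore at least $k\ell/2048$.

Now let $m\le n$ be arbitrary, and put $k_0=\lceil\ln(em)\rceil$. If $m<k_0^2$, then $m$ and $\Lambda(m,n)$ are bounded by an absolute constant, and we take $k=\ell=1$. Otherwise take
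$$\ell=\min\big\{1+\lfloor\log_4(n/m)\rfloor,\ \lfloor m/k_0^2\rfloor\big\},\qquad k=\lfloor\sqrt{m/\ell}\rfloor\ge k_0.\tag{5.5}$$
These integers satisfy $k\ge\ln(\ell k^2)$, and the dimensions $\ell k^2$ and $4^{\ell-1}\ell k^2$ do not exceed $m$ and $n$. Moreover, $k\ell\ge\frac12\sqrt{m\ell}$, which is at least an absolute multiple of $\Lambda(m,n)$. Monotonicity of $\Pi$ completes the proof of Theorem 2.2. ∎

**5.3. Smoothing one fixed dual function.** A prox-function has to work for every objective $J$. One might hope to do better by tailoring the approximation of each block to the problem at hand. When $n$ is a sufficiently large polynomial in $m$, this does not improve the worst case. The example has $J=0$, so that $\phi_0(-z)=\sigma_K(z)$.

THEOREM 5.3. *There is an absolute constant $c_3>0$ such that, whenever $n\ge65m^5$, some $(m,n)$-structure with finitely many blocks has the following property. Let $f_t:R^m\to R$ be arbitrary functions, and let $f(z)=\int f_t(A(t)^Tz)dt$. If $f$ has an $L$-Lipschitz gradient and $|f-\sigma_K|\le\epsilon$ on $R^n$, then*
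$$L\epsilon\ge c_3\,\Lambda(m,n)\,r^2.$$

*Proof.* Put $n_1=(n/65)^{1/4}\ge m^{5/4}$. Then $n_1/m\ge(n/65)^{1/20}$, so $\ln(en_1/m)\ge\frac1{20}\ln(en)$. Choose $k,\ell$ as in the preceding proof, with $n_1$ in place of $n$. Then $k\ell$ is at least an absolute multiple of $\Lambda(m,n)$. Let $m_0\le m$ and $n_0\le n_1$ be the dimensions given by (5.1).

We first reduce the number of blocks. Draw $N=64n_0^3$ independent copies of $(M_0,\dots,M_{\ell-1})$, and make each sampled matrix $2^aM_a$ a block of weight $1/N$. For unit $z$, both
$$\sum_a2^a\nu(M_a^Tz)\qquad\text{and}\qquad\sum_a2^a\sum_j\|M_ae_j\|$$
lie in $[0,2n_0]$. By Hoeffding's inequality, the sample mean of either variable has a deviation of more than $\frac14$ in a given direction with probability at most $e^{-2n_0}$.

The unit sphere has a $\frac12$-net of at most $5^{n_0}$ points, and $(5^{n_0}+1)e^{-2n_0}<1$. So some sample satisfies $\sigma_K(z)\le65\sqrt\ell\,\|z\|$ for all $z$ and $\Gamma\ge\frac12\ell\sqrt{m_0n_0/2}$. For this sample, Lemma 5.1 gives
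$$D_{\rm sep}\ge k\ell^2/16.\tag{5.6}$$

Now $\dim U=\ell Nm_0\le64n_0^4$. Replace $\mathcal A$ by $\bar{\mathcal A}u=(\mathcal Au,\delta u)$, with $\delta>0$ so small that the new radius is at most $66\sqrt\ell$. There are at most $65n_0^4\le n$ rows. After padding with zeros, this is the required structure. The padding plays no role below.

Since $\bar{\mathcal A}$ is injective, $\bar{\mathcal A}^*$ maps onto $U$. The function $\Psi(p)=\int f_t(p(t))dt$ satisfies $\Psi(\bar{\mathcal A}^*z)=f(z)$. Hence $|\Psi-\sigma_S|\le\epsilon$ on all of $U$, and $s\mapsto\Psi(p+s\bar{\mathcal A}^*z)-L\|z\|^2s^2/2$ is concave for all $p$ and $z$.

Apply Lemma 2.3 in $U$ with $x=\bar{\mathcal A}^*z$ and $z=\bar{\mathcal A}(u-v)/L$. It shows that $L\Psi^*(u)=L\int f_t^*(u(t))dt$ is a separable prox-function for $\bar{\mathcal A}$, of size at most $2L\epsilon$. It is then also a prox-function for $\mathcal A$. By (5.6), $L\epsilon\ge k\ell^2/32\ge k\ell\,r^2/(32\cdot66^2)$. ∎

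## 6. Solving the primal-dual problem.

The analysis of [3] carries over to any prox-function in the sense of (2.2). We include the short argument to exhibit the constants.

Assume that (1.1) is feasible, that $J$ is closed, convex, and finite on $S$, and that $T$ is compact and convex. Assume also that $\theta$ has a minimizer $z^*$ with $\|z^*\|\le D_D$, where $D_D>0$ is known. Choose $x_0$ and $D_T>0$ with $\frac12\|x-x_0\|^2\le D_T$ on $T$. Let $d$ be a prox-function with $0\le d\le D$. Given $\epsilon>0$, put
$$\mu=\frac\epsilon{2D},\qquad\rho=\frac\epsilon{2D_T},\qquad\kappa=\frac\epsilon{D_D^2},\qquad\chi=1+\frac{2(D+D_T)D_D^2}{\epsilon^2},$$
$$f(z)=\max_{x\in T}\big\{\langle x,z\rangle-\tfrac\rho2\|x-x_0\|^2\big\}+\phi_\mu(z),\qquad F(z)=f(z)+\tfrac\kappa2\|z\|^2.$$

THEOREM 6.1. *Under these assumptions, let $z$ be the result of $k=\lceil\sqrt\chi\ln(6\chi^2)\rceil$ steps of the fast gradient method for strongly convex functions, applied to $F$ from the origin. Any maximizer $u$ in* (1.2) *at $z$ satisfies*
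$$J(u)\le P^*+13\epsilon,\qquad\operatorname{dist}(\mathcal Au,T)\le4\epsilon/D_D.$$
*A separable $d$ can be chosen with $D=O(\Lambda(m,n)r^2)$.*

*Proof.* We have $f\le\theta\le f+\epsilon$. The function $F$ is $\kappa$-strongly convex, and its gradient is $\chi\kappa$-Lipschitz. Its minimizer $\bar z$ satisfies $F(\bar z)\le F(z^*)$, which gives $\|\bar z\|^2\le3D_D^2$. The standard estimate [10, section 2.2] is $F(z)-F(\bar z)\le\chi\kappa\|\bar z\|^2e^{-k/\sqrt\chi}$. Consequently,
$$\|\nabla F(z)\|^2\le2\chi\kappa\,(F(z)-F(\bar z))\le\kappa^2D_D^2.$$
Thus $\|z-\bar z\|\le D_D$, $\|z\|\le3D_D$, and $\|\nabla f(z)\|\le4\epsilon/D_D$. Since $\nabla f(z)=x-\mathcal Au$ for some $x\in T$, the feasibility bound follows. Moreover,
$$J(u)\le\langle\nabla f(z),z\rangle-f(z)\le13\epsilon-\theta(z^*)\le P^*+13\epsilon$$
by weak duality. The last claim follows from Theorems 3.2 and 4.3. ∎

Keeping the subproblems separable therefore multiplies the leading factor $\sqrt\chi$ by at most $O(\sqrt{\Lambda(m,n)})$, compared with the augmented Lagrangian term.

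## 7. Applications in optimal control.

Consider the system $\dot x=G(t)x+B(t)u$ on $[0,\mathcal T]$, with $x(t)\in R^q$ and $u(t)\in S(t)\subset R^m$. As in [3], the state is constrained at $N$ inspection moments $t_1,\dots,t_N$. Then $n=Nq$, which we assume to be at least $m$. The components of $\mathcal Au$ are $\int_0^{t_i}\Phi(t_i,t)B(t)u(t)dt$, where $\Phi$ is the transition matrix. Here $r$ is the radius of the set of attainable vectors $(x(t_1),\dots,x(t_N))$.

Assume that $\|\Phi(t,s)\|\le k_0e^{-\lambda(t-s)}$ for $t\ge s$ and some $\lambda>0$, that $\|B(t)\|\le k_1$, and that the sets $S(t)$ lie in the unit ball. Each component of $\mathcal Au$ then has norm at most $k_0k_1/\lambda$. Theorem 6.1 applies with a separable prox-function of size
$$D=O\Big(\Lambda(m,Nq)\,\frac{Nk_0^2k_1^2}{\lambda^2}\Big).$$
This bound does not involve the horizon. Since $\Lambda\le m/\ln(em)$, it is also uniform in the state dimension. By Example 1, no horizon-independent bound holds for the unweighted prox-function, even though $\|\mathcal A\|$ stays bounded.

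*Remark* 2. The lower bounds of Theorem 2.2 also hold for control problems with one inspection moment. Given a finite structure, assign to each block a time interval whose length is its weight, and consider $\dot x=A(t)u$. The attainable set is unchanged. Restricting a separable prox-function to controls that are constant on these intervals gives a separable prox-function for the finite structure, of no larger size.

## 8. Comparison with the literature and conclusion.

Separable prox-functions are used in dual decomposition by Necoara and Suykens [8], by Tran Dinh, Savorgnan, and Diehl [18], and in [3]. These works express the complexity through the constants of a given prox-function. Separable approximations of the augmented Lagrangian are analyzed in [17] in terms of the sparsity of the coupling. Beck and Teboulle [2] formalize the trade-off between error and smoothness. Samakhoana and Grimmer [16] characterize the optimal smoothings of a support function when no structure has to be preserved, which is the benchmark of Lemma 2.1.

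Two classical arguments bound the price of separability. The first is the little Grothendieck theorem [9, 15], which extends to $\Pi_{\rm quad}=O(m)$ when the blocks are replaced by their John ellipsoids. Section 3.1 follows its Gaussian proof, and Sudakov's inequality supplies the sharp logarithm. The second is isotropic Gaussian smoothing [4, 12], which acts on each block separately and gives $\Pi=O(\sqrt n)$. Together they yield $O(\min\{m,\sqrt n\})$. For $n=m^2$ this is $O(m)$, whereas the true order is $\sqrt{m\ln m}$.

In the other direction, Duchi, Bartlett, and Wainwright [4] show that the dependence on the dimension is necessary for Gaussian and uniform convolution. We know of no earlier lower bound that grows with the block dimension and covers all separable prox-functions.

Several ingredients of our proofs come from elsewhere. Obtaining a regularizer as the conjugate of a Gaussian average is standard in online learning [1]. The weighted random sum in Lemma 4.2 is a device from the factorization theory of Nikishin, Maurey, and Pisier [14]. The update (4.3) and its determinant potential are modeled on ellipsoidal rounding [6]. The walk in Lemma 5.1 is the martingale argument for uniform convexity [13]. Random signed hashing at geometrically decreasing sampling rates, as in section 5.2, is used in streaming algorithms [5].

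We have determined the worst-case order of the price of separability for all $m\le n$, with the Euclidean norm on the multipliers. Our lower bounds concern the constants that a separable smoothing can achieve. They do not bound the number of iterations of every decomposition method, and it remains open whether a method that changes its prox-function during the run can avoid the factor $\sqrt{\Lambda(m,n)}$. The Gaussian prox-functions keep each subproblem $m$-dimensional but generally have no closed form. An explicit family attaining the same order would be useful.
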